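# The Dimension of Stable Stopping Criteria for Strong Separation in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

Strong separation of two sets in a normed space can be attempted with functionals from a finite-dimensional subspace $E$ of the dual. We ask how large $E$ must be to retain a fixed fraction of the separation margin for all sets in a known $n$-dimensional space. For infinite-dimensional $L_p$ with $1<p<2$, we prove that dimension $n^{c\log n}$ can be necessary, however $E$ is chosen, and that dimension $n^A$ can lose a power of $n$ in the margin. The same lower bounds hold for stopping criteria that tolerate small errors in the data, and in every Banach space that fails to have type $p$. We also show that, for $1<p<\infty$, polynomial dimension recovers the whole margin asymptotically if and only if $p$ is an even integer.

*Keywords:* Strong separation, semi-infinite programming, stopping criterion, norming subspace

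*Mathematics Subject Classification:* 90C48, 46B07, 41A46

## 1. Introduction

A numerical method that separates two sets of functions by a hyperplane can handle only finitely many linear functionals. Its cost depends on how many are needed before a failure to separate the sets can be trusted.

Let $F$ and $G$ be nonempty bounded subsets of a real normed space $X$. With a subspace $E$ of $X^*$, whose closed unit ball is $\mathbb B_E$, we associate the problem

$$
\begin{array}{lll}
(P_E)&\text{Inf}&\beta-\alpha\\
&\text{s.t.}&u(y)+\alpha\le 0,\quad y\in F,\\
&&u(z)+\beta\ge 0,\quad z\in G,\\
&&u\in\mathbb B_E,\quad \alpha,\beta\in\mathbb R.
\end{array}
$$

Its optimal value is $v(P_E)\le0$, and we write $(P)$ when $E=X^*$. The sets can be strongly separated exactly when $v(P)<0$ [6]. We call $|v(P)|$ their *margin*.

López, Wu, Ling and Qi [10] approach $(P)$ through the semi-infinite problems $(P_E)$ with $\dim E<\infty$. They stress that a run of zero optimal values is inconclusive without a stopping criterion. Writing $E^\perp$ for the annihilator of $E$ in $X$, their criterion [10, Proposition 2.1] amounts to the following result.

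**Theorem 1.1.** *If $E$ is finite-dimensional and $E^\perp\cap\operatorname{span}(F\cup G)=\{0\}$, then $v(P_E)=0$ implies $v(P)=0$.*

If the data lie in a known $n$-dimensional space $V$, this criterion can be met with $\dim E=n$. However, it gives no control of the computed margin, and it does not cover data that are only close to $V$. Both questions are governed by the following constant.

**Definition 1.2.** For finite-dimensional subspaces $\{0\}\ne V\subset X$ and $E\subset X^*$, set

$$
\|x\|_E:=\sup_{u\in\mathbb B_E}u(x),\qquad
\rho(V,E):=\inf_{0\ne x\in V}\frac{\|x\|_E}{\|x\|},
$$

and

$$
\rho_X(n,m):=\inf_{1\le\dim V\le n}\ \sup_{\dim E\le m}\rho(V,E).
$$

Theorem 1.1 asks only for $\rho(V,E)>0$. We shall see that $\rho(V,E)$ is exactly the fraction of the margin that $(P_E)$ is guaranteed to retain for $F,G\subset V$. In a Hilbert space, $\rho_X(n,n)=1$.

Our main result shows that, for $1<p<2$, no polynomial increase of the dimension keeps this fraction bounded away from zero in $L_p$. All logarithms are to base $2$.

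**Theorem 1.3.** *Let $1<p<2$ and $\tau=1/p-1/2$, and let $X=L_p(\mu)$ be infinite-dimensional. For all integers $m\ge n\ge2$ there is a subspace $V\subset X$, with $1\le\dim V\le n$, such that*

$$
\rho(V,E)\le C_p\,n^{-\frac{\tau}{128}\frac{\log n}{\log m}}
\quad\text{for every }E\subset X^*\text{ with }\dim E\le m. \tag{1}
$$

*The constant $C_p$ depends only on $p$.*

The closest earlier work concerns the uniform approximation property. There one seeks an operator $T:X\to X$ of small rank, with $\|T\|\le K$, that is the identity on $V$. The required rank can be exponential for $p=1,\infty$ [5]. For the other $p\ne2$, polynomial lower bounds are given in [7], and Bourgain [2] proved that there is no polynomial upper bound, but that there is an exponential one.

Such an operator gives $\rho(V,T^*X^*)\ge1/K$, so Theorem 1.3 implies Bourgain's negative result for $p<2$. Lower bounds for operators do not in general transfer to $\rho$, because a separating functional need not be selected linearly. For example, Bourgain's theorem applies to $L_4$, whereas $\rho_{L_4}(n,n^3)=1$. We know of no earlier superpolynomial lower bound for arbitrary subspaces $E$ in a reflexive $L_p$ space.

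In Section 2 we relate $\rho$ to stopping criteria in a general normed space. In Section 3 we prove Theorem 1.3 using an explicit function of the corank of a binary matrix. We then extend it to spaces without type $p$, and determine the exponents for which polynomial dimension recovers the whole margin.

## 2. Stable strong separation

The constant $\rho(V,E)$ is familiar as an inf-sup constant, and its role in optimal recovery is studied in [4]. The next proposition is the corresponding elementary statement for separation.

**Proposition 2.1 (Stopping criterion).** *Let $V$ and $E$ be as in Definition 1.2, let $\rho=\rho(V,E)$, and let $\varepsilon\ge0$.*

*(i) If $F,G\subset V+\varepsilon\mathbb B_X$, then*

$$
|v(P_E)|\ge\rho\,|v(P)|-4\varepsilon. \tag{2}
$$

*In particular, if $\rho>0$, then $v(P_E)=0$ implies $|v(P)|\le4\varepsilon/\rho$. For $\varepsilon=0$, the constant $\rho$ in (2) is best possible.*

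*(ii) If $\rho<\varepsilon/(1+\varepsilon)$, there is a unit vector $x\in E^\perp\cap(V+\varepsilon\mathbb B_X)$. The sets $F=\{0\}$ and $G=\{x\}$ satisfy $v(P_E)=0$ and $v(P)=-1$.*

**Proof.** Let $C$ be the convex hull of $G-F$. Eliminating $\alpha,\beta$ and applying the minimax theorem [14] on the weak\* compact set $\mathbb B_E$, we obtain

$$
|v(P_E)|=\sup_{u\in\mathbb B_E}\inf_{x\in C}u(x)=\inf_{x\in C}\|x\|_E.
$$

In the same way, $|v(P)|=\inf_{x\in C}\|x\|$.

(i) Each $x\in C$ is within $2\varepsilon$ of some $w\in V$. Hence

$$
\|x\|_E\ge\rho\|w\|-2\varepsilon\ge\rho\|x\|-4\varepsilon,
$$

which gives (2). Sharpness follows by taking $F=\{0\}$ and $G=\{w\}$ with $w\in V$.

(ii) Since $E$ is finite-dimensional, the Hahn–Banach theorem gives $\|w\|_E=\operatorname{dist}(w,E^\perp)$. Thus there are a unit vector $w\in V$ and $z\in E^\perp$ with $\|w-z\|<\varepsilon/(1+\varepsilon)$. Then $\|z\|>1/(1+\varepsilon)$, and $x=z/\|z\|$ is within $\varepsilon$ of $w/\|z\|\in V$. □

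Obstructions pass from a space to any space containing a copy of it.

**Lemma 2.2.** *Let $T:Y\to X$ be linear, with $\|y\|\le\|Ty\|\le K\|y\|$ for all $y\in Y$. For finite-dimensional $\{0\}\ne V\subset Y$ and $E\subset X^*$,*

$$
\rho(TV,E)\le K\rho(V,T^*E).
$$

**Proof.** Since $T^*\mathbb B_E\subset K\mathbb B_{T^*E}$, we have $\|Ty\|_E\le K\|y\|_{T^*E}$. Divide by $\|Ty\|\ge\|y\|$. □

**Remark 2.3.** Choosing the subspaces adaptively does not avoid Proposition 2.1(ii). Consider a deterministic procedure that knows $V$ and $\varepsilon$, and learns about $F,G$ only through their support functions on subspaces that it selects successively.

Run it on $F=G=\{0\}$, and let $E$ be the sum of the subspaces used before it stops. If $\rho(V,E)<\varepsilon/(1+\varepsilon)$, it receives exactly the same information for $F=\{0\}$ and $G=\{x\}$. It therefore cannot distinguish margin $0$ from margin $1$. Methods that receive points of the sets, such as the cutting plane method of [6], are outside this model.

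## 3. Stable strong separation in $L_p(\mu)$

Let $1<p<\infty$ and $1/p+1/q=1$. Every infinite-dimensional $L_p(\mu)$ contains each $\ell_p^d$ isometrically. By Lemma 2.2, it suffices to construct examples in $L_p(\Omega)$, where $\Omega=\mathbb F_2^d$ carries the uniform probability and $\mathbb F_2$ is the field with two elements.

We write $\mathbb E$ for the mean over $\Omega$. The Walsh functions and Walsh coefficients are

$$
\chi_a(x)=(-1)^{a\cdot x},\qquad \widehat f(a)=\mathbb E(f\chi_a),\qquad a\in\Omega.
$$

The first lemma reduces our task to approximating a function whose Walsh coefficients are all very small by a combination of few Walsh functions.

**Lemma 3.1.** *Let $V\subset L_p(\Omega)$ be spanned by Walsh functions, let $0\ne b\in V$, and let $D:\Omega\to\mathbb R$. Put*

$$
\sigma:=
\begin{cases}
\|\widehat D\|_\infty,&p\le2,\\[2pt]
\|D\|_1^{1-2/p}\,\|\widehat D\|_\infty^{2/p},&p>2.
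\end{cases}
$$

*Then every subspace $E\subset L_q(\Omega)$ with $\dim E\le m$ satisfies*

$$
\rho(V,E)\le\frac{\|b-D\|_p+m\sigma}{\|b\|_p}. \tag{3}
$$

**Proof.** Write $f_y(x)=f(x+y)$, so that $\mathbb E(uD_y)=(D*u)(y)$. Convolution with $D$ has norm at most $\|D\|_1$ on $L_1$ and at most $\|\widehat D\|_\infty$ on $L_2$. Consequently,

$$
\|D*u\|_1\le\sigma\|u\|_q.
$$

For $p\le2$, this follows from $\|\cdot\|_1\le\|\cdot\|_2\le\|\cdot\|_q$. For $p>2$, the Riesz–Thorin theorem bounds the convolution norm on $L_q$ by $\sigma$.

Choose an Auerbach basis $(u_i)$ of $E$. Thus $\|u_i\|_q=1$, and every element of $\mathbb B_E$ has coordinates in $[-1,1]$. It follows that

$$
\mathbb E_y\|D_y\|_E\le\sum_i\|D*u_i\|_1\le m\sigma.
$$

Fix $y$ with $\|D_y\|_E\le m\sigma$. Since $V$ is translation invariant, $b_y\in V$. Moreover, $\|b_y\|_p=\|b\|_p$ and $\|b_y\|_E\le\|b-D\|_p+m\sigma$. □

For the main construction, let $\Omega$ be the space of $N\times N$ matrices over $\mathbb F_2$, with $a\cdot x=\sum_{i,j}a_{ij}x_{ij}$. Define

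$$
\kappa(x):=\dim\ker x,\qquad
D(x):=\prod_{l=1}^{\kappa(x)}(1-2^l), \tag{4}
$$

where an empty product equals $1$. The next identity is classical and belongs to the character theory of bilinear forms [3]. We include a direct proof.

**Lemma 3.2.** *The function in (4) satisfies*

$$
D=(-1)^N2^{-N(N-1)/2}\sum_{a\in GL_N(\mathbb F_2)}\chi_a.
$$

*In particular, $\|\widehat D\|_\infty=2^{-N(N-1)/2}$.*

**Proof.** The sum $\sum_{a\in GL_N}\chi_a(x)$ is unchanged when $x$ is multiplied on either side by an invertible matrix. It therefore depends only on $s=\operatorname{rank}x$, and equals

$$
S(N,s):=\sum_{a\in GL_N(\mathbb F_2)}(-1)^{a_{11}+\dots+a_{ss}}.
$$

Suppose $s\ge1$. If $a_{i1}=1$ for some $i\ge2$, add the first such row to row $1$. This operation is an involution, preserves invertibility, and changes the sign of the summand. All these terms cancel.

In the remaining matrices, the first column is $(1,0,\dots,0)^T$. The other $N-1$ entries of the first row are arbitrary, and the lower right block is invertible. Hence

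$$
S(N,s)=-2^{N-1}S(N-1,s-1).
$$

Iterating this relation and using

$$
S(j,0)=|GL_j(\mathbb F_2)|=2^{j(j-1)/2}\prod_{l=1}^j(2^l-1)
$$

with $j=N-s$, we find $S(N,s)=(-1)^s2^{N(N-1)/2}\prod_{l=1}^{j}(2^l-1)$. This is the stated identity. □

For $0\le r<N$, put

$$
V_r:=\operatorname{span}\{\chi_a:\operatorname{rank}a\le r\}.
$$

A matrix of rank at most $r$ is the product of an $N\times r$ matrix and an $r\times N$ matrix. Therefore

$$
\dim V_r\le2^{2Nr}. \tag{5}
$$

By Lemma 3.2, $D$ is orthogonal to $V_r$. Nevertheless, for $p<2$ it is close to $V_r$ in $L_p$, with an error bound independent of $N$.

**Lemma 3.3.** *Let $1<p<2$ and $\tau=1/p-1/2$. For $0\le r<N$ there is $b_r\in V_r$ such that*

$$
\|b_r\|_p\ge\frac14,\qquad
\|D-b_r\|_p\le K_p\,2^{-\tau(r+1)^2/2},
$$

*where $K_p:=32\sum_{i\ge1}2^{(i-\tau i^2)/2}<\infty$.*

**Proof.** Let $\binom ji_2$ be the number of $i$-dimensional subspaces of $\mathbb F_2^j$, which is zero for $i>j$. Since $\prod_{l\ge1}(1-2^{-l})>1/4$,

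$$
\binom ji_2=\prod_{l=1}^i\frac{2^{j-i+l}-1}{2^l-1}\le4\cdot2^{i(j-i)},
\qquad 0\le i\le j. \tag{6}
$$

For a subspace $L\subset\mathbb F_2^N$ of dimension $i$, the indicator of $\{x:L\subset\ker x\}$ is the average of $\chi_a$ over all matrices $a$ whose rows belong to $L$. These matrices have rank at most $i$, and the indicator has mean $2^{-Ni}$. Thus

$$
g_i(x):=\binom{\kappa(x)}i_2=\sum_{\dim L=i}\mathbf 1_{\{L\subset\ker x\}}
$$

belongs to $V_r$ whenever $i\le r$. Also, by (6),

$$
\Pr(\kappa=j)\le\mathbb E g_j=\binom Nj_2\,2^{-Nj}\le4\cdot2^{-j^2}. \tag{7}
$$

Combining (6) and (7), with $j=i+s$, gives

$$
\begin{aligned}
\|g_i\|_p^p
&\le4^{p+1}\sum_{s\ge0}2^{pis-(i+s)^2}\\
&=4^{p+1}\,2^{-i^2}\sum_{s\ge0}2^{-(2-p)is-s^2}
\le32^p\,2^{-i^2}.
\end{aligned} \tag{8}
$$

Now take $t=-2$ in the Gaussian binomial theorem

$$
\prod_{l=1}^j(1+2^{l-1}t)=\sum_{i=0}^j2^{i(i-1)/2}\binom ji_2t^i.
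$$

We obtain

$$
D=\sum_{i=0}^N(-1)^i\,2^{i(i+1)/2}g_i. \tag{9}
$$

Let $b_r$ be the sum of the terms with $i\le r$ in (9). Then $b_r\in V_r$, and (8) yields

$$
\|D-b_r\|_p\le32\sum_{i>r}2^{-\tau i^2+i/2}\le K_p\,2^{-\tau(r+1)^2/2}.
$$

Finally, $b_r=1$ on the invertible matrices. These have probability $\prod_{l=1}^N(1-2^{-l})>1/4$, so $\|b_r\|_p\ge1/4$. □

**Example 3.4.** Table 3.1 shows the first approximants. The function $b_r$ agrees with $D$ wherever $\kappa\le r$. Its errors are large enough to produce orthogonality in $L_2$, but rare enough to tend to zero in $L_p$ as $r$ grows.

| $\kappa$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Probability as $N\to\infty$ (rounded) | 0.289 | 0.578 | 0.128 | 0.0052 | 0.000047 |
| $b_1$ | 1 | −1 | −5 | −13 | −29 |
| $b_2$ | 1 | −1 | 3 | 43 | 251 |
| $b_3$ | 1 | −1 | 3 | −21 | −709 |
| $D$ | 1 | −1 | 3 | −21 | 315 |

Table 3.1: Partial sums of (9)

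The critical role of $p=2$ in polynomial approximation is familiar from indeterminate moment problems [1], and $b_r$ is a polynomial in $2^\kappa$. Low-dimensional approximation of orthonormal systems in $L_p$, $p<2$, is a related subject; see [11, 13].

**Proof of Theorem 1.3.** Put $\ell=\log n$ and $\lambda=\log m$, so that $1\le\ell\le\lambda$. Choose

$$
N=\lceil2\sqrt\lambda\,\rceil+1,\qquad
r=\left\lfloor\frac{\ell}{2N}\right\rfloor.
$$

Then $r<N$, and (5) gives $\dim V_r\le n$. Since $N(N-1)\ge4\lambda$, Lemma 3.2 gives

$$
m\|\widehat D\|_\infty\le2^{-\lambda}.
$$

Since $N\le4\sqrt\lambda$, we also have $r+1>\ell/(8\sqrt\lambda)$.

Apply Lemma 3.1 with $V=V_r$ and $b=b_r$. By Lemma 3.3, every $E$ of dimension at most $m$ satisfies

$$
\rho(V_r,E)\le4\left(K_p\,2^{-\tau\ell^2/(128\lambda)}+2^{-\lambda}\right)
\le4(K_p+1)\,2^{-\tau\ell^2/(128\lambda)}.
$$

This is (1) in $L_p(\Omega)$, with $C_p=4(K_p+1)$. Lemma 2.2 transfers it to $X$. □

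We now state the consequence for stopping criteria.

**Corollary 3.5.** *Let $X=L_p(\mu)$ be infinite-dimensional, with $1<p<2$, and let $0<\varepsilon<1$. There is $c=c(p,\varepsilon)>0$ such that, for every sufficiently large $n$, some subspace $V\subset X$ of dimension at most $n$ has the following property. For each $E\subset X^*$ with*

$$
\dim E\le n^{c\log n},
$$

*there are singletons $F,G\subset\mathbb B_X\cap(V+\varepsilon\mathbb B_X)$ with $v(P_E)=0$ and $v(P)=-1$.*

**Proof.** Choose $c$ so that $C_p2^{-\tau/(128c)}<\varepsilon/2$, and put $m=\lfloor n^{c\log n}\rfloor$. For large $n$ we have $m\ge n$. Theorem 1.3 gives $V$ such that $\rho(V,E)<\varepsilon/2$ whenever $\dim E\le m$. Apply Proposition 2.1(ii). □

**Remark 3.6.** The long runs of zeros in [10, Example 3.9] concern one prescribed sequence of partitions. Corollary 3.5 allows any functionals, chosen with full knowledge of $V$, and extends to the adaptive procedures of Remark 2.3.

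In terms of widths, the set $\mathbb B_X\cap(V+\varepsilon\mathbb B_X)$ has Kolmogorov $n$-width at most $\varepsilon$, while its Gelfand $m$-width equals $1$ for all $m\le n^{c\log n}$.

**Corollary 3.7.** *Let $1<p<2$, and let $X$ be a Banach space that does not have Rademacher type $p$. Then the conclusion of Theorem 1.3 holds in $X$, with $2C_p$ in place of $C_p$.*

*Consequently, a Banach space satisfying $\inf_n\rho_X(n,n^A)>0$ for some positive integer $A$ has type $p$ for every $1<p<2$.*

**Proof.** By the Maurey–Pisier theorem [12], a Banach space without type $p$ contains a $2$-isomorphic copy of $\ell_p^d$ for every $d$. Apply Lemma 2.2 to the finite-dimensional example above. For the last assertion, take $m=n^A$, so that the resulting bound is $2C_pn^{-\tau/(128A)}$. □

Next we characterize the exponents for which subproblems of polynomial size can be asymptotically exact.

**Theorem 3.8.** *Let $X=L_p(\mu)$ be infinite-dimensional, with $1<p<\infty$. There is a positive integer $A$ such that $\rho_X(n,n^A)\to1$ if and only if $p$ is an even integer. More precisely:*

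*(i) If $p$ is an even integer, then $\rho_X(n,n^{p-1})=1$ for all $n$.*

*(ii) If $p>2$ is not an even integer, then $\limsup_n\rho_X(n,n^A)<1$ for every positive integer $A$.*

*(iii) If $p<2$, then $\rho_X(n,n^A)\le C_pn^{-\tau/(128A)}$ for every positive integer $A$ and all $n\ge2$.*

**Proof.** (i) Let $E$ be spanned by the products of $p-1$ elements of $V$. By Hölder's inequality $E\subset L_q$, and $\dim E\le n^{p-1}$. If $w\in V$ has norm $1$, then $w^{p-1}\in\mathbb B_E$ and $\int w^{p-1}w\,d\mu=1$.

(ii) Fix an integer $k>pA$. The function $\psi(t)=|t|^{p-1}\operatorname{sgn}t$ is continuous and is not a polynomial, so one of its finite differences of order $k$ is nonzero. Equivalently, there are $s\in\mathbb R$ and $h\ne0$ such that, for independent symmetric signs $f_1,\dots,f_k$,

$$
\mathbb E\Big[\psi(b)\prod_{i=1}^kf_i\Big]\ne0,
\qquad\text{where } b:=s+h\sum_{i=1}^kf_i.
$$

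The derivative of $t\mapsto\|b-t\prod_if_i\|_p^p$ at $0$ is therefore nonzero. Hence there are $t\in\mathbb R$ and $\delta>0$, depending only on $p$ and $k$, such that

$$
\Big\|b-t\prod_{i=1}^kf_i\Big\|_p\le(1-\delta)\|b\|_p. \tag{10}
$$

For large $n$, let $M$ be the largest integer with $k2^{2M+1}\le n$. Realize the signs on $\Omega=(\mathbb F_2\times\mathbb F_2^M\times\mathbb F_2^M)^k$ as

$$
f_i=(-1)^{x_i+y_i\cdot z_i}.
$$

Averaging first over $z_i$ shows that each Walsh coefficient of $f_i$ has modulus at most $2^{-M}$. Thus $D':=t\prod_if_i$ satisfies $\|D'\|_1=|t|$ and $\|\widehat{D'}\|_\infty\le|t|2^{-Mk}$.

Let $V$ be spanned by the Walsh functions that depend on at most one of the $k$ blocks. Then $b\in V$ and $\dim V\le n$. Since $4^M>n/(8k)$, Lemmas 2.2 and 3.1 together with (10) give

$$
\rho_X(n,n^A)\le1-\delta+\frac{|t|}{\|b\|_p}\,n^A\left(\frac{8k}{n}\right)^{k/p}.
$$

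The norm $\|b\|_p$ is independent of $n$, and $k/p>A$, so the last term tends to zero.

(iii) This is Theorem 1.3 with $m=n^A$. □

For comparison, we record the sufficient dimension that a standard change of density provides.

**Proposition 3.9.** *Let $X=L_p(\mu)$, with $1<p<2$, and let $0<\delta<1$. There is $C=C(p,\delta)$ such that $\rho_X(n,m)\ge1-\delta$ whenever $n\ge2$ and $m\ge n^{Cn^{1/p}}$.*

**Proof.** Let $\dim V=d\le n$. By Lewis' change of density [9] (see also [8]), we may assume that $\mu$ is a probability and that $V$ has an $L_2(\mu)$-orthonormal basis $(h_i)$ with $\sum_i h_i^2=d$. For $w\in V$ with $\|w\|_p=1$,

$$
\|w\|_\infty\le\sqrt n\,\|w\|_2\le\sqrt n\,\|w\|_\infty^{1-p/2},
$$

and hence $\|w\|_\infty\le n^{1/p}$.

The function $\psi(t)=|t|^{p-1}\operatorname{sgn}t$ is Hölder continuous of order $p-1$ on $\mathbb R$. By Jackson's theorem, it is approximated within $\delta/2$ on $[-n^{1/p},n^{1/p}]$ by a polynomial $Q$ of degree $k\le C'(p,\delta)\,n^{1/p}$.

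Let $E$ consist of the polynomials of degree at most $k$ in $h_1,\dots,h_d$. Then $\dim E\le(n+1)^k\le n^{2k}$, and $u=Q(w)\in E$ satisfies

$$
\|u\|_q\le1+\delta/2,\qquad \int uw\,d\mu\ge1-\delta/2.
$$

Thus $\|w\|_E\ge1-\delta$. □

**Remark 3.10.** For $1<p<2$, the worst-case dimension needed to retain a fixed fraction, less than one, of the margin lies between $n^{c\log n}$ and $n^{Cn^{1/p}}$. We have not determined its exact order. For $p>2$ not an even integer, Theorem 3.8 excludes asymptotically exact recovery in polynomial dimension, but leaves open whether polynomial dimension can retain some fixed fraction of the margin.
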